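# Degree theory for generalized variational inequalities on cohomologically locally connected sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an integer degree for the inclusion $0\in F(x)+N_K(x)$ in $\mathbb R^n$. The closed set $K$ need only be cohomologically locally connected, and $F$ is upper semicontinuous with compact acyclic values. Here $N_K$ is the cohomological normal cone, which is the usual cone for convex $K$. The degree extends that of Kien, Wong, Wong and Yao and satisfies a Poincaré–Hopf formula. It is invariant under deformations of $K$ that are uniformly cohomologically locally connected and have no limiting solutions on the boundary. We deduce existence and stability theorems, and show that no degree with these properties exists on all closed sets.

*Keywords:* Degree theory; Generalized variational inequality; Nonconvex constraint; Normal cone; Solution stability

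## 1. Introduction

A degree counts solutions in a way that survives perturbation, so one computation gives both existence and stability. For a variational inequality with a continuous map $f$ and a closed convex set $K$, one uses the Brouwer degree of the natural map $x-\Pi_K(x-f(x))$, where $\Pi_K$ is the metric projection [10]. Kien, Wong, Wong and Yao [14] extended this to the generalized variational inequality (GVI)
$$0\in F(x)+N_K(x),\tag{1.1}$$
with $K$ convex and $F$ upper semicontinuous (u.s.c.) with compact convex values. Later work allows infinite dimensional spaces and operators with nonconvex values; see Kim and Väth [15].

For nonconvex constraints, the theories known to us rely on a retraction or on geometric regularity. Ben-El-Mechaiekh and Kryszewski [3] found equilibria on compact neighborhood retracts. Their cones depend on a retraction in general, and are Clarke's cones on $\mathcal L$-retracts. Ćwiszewski and Kryszewski [6] developed a degree for tangent fields on the latter class. Cornet and Czarnecki [5] solved (1.1) with a cone built from the distance function, under a nondegeneracy condition on that function. Poincaré–Hopf formulas are known for regions given by regular smooth inequalities [18] and, by Kashiwara's index theorem, for subanalytic sets [12, Chapter IX]. Related constructions are the normal cycles of sets with d.c. boundary [17] and the abstract Euler classes of [13].

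Our aim is a degree for (1.1) under a purely cohomological condition on $K$. The condition holds for every locally contractible closed set, however rough, and for some sets that are not neighborhood retracts. We take for $N_K$ the negative of the microsupport of the constant sheaf on $K$ [12]; for epigraphs this is the object behind Vichery's homological subdifferential [19]. It contains the limiting normal cone, and on $\mathcal L$-retracts it lies in Clarke's cone. Neither classical cone can replace it in general (Example 2.1).

The difficulty is that there is no natural map, no retraction and no stratification. For convex $K$ and $y\in K$, the point $\Pi_K(y-v)$ lies in the ball with diameter $[y-v,y]$. We replace that point by the whole intersection of $K$ with the ball. Away from solutions, a small cap of this intersection has no compactly supported cohomology, and this suffices to define a degree.

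Several ingredients come from earlier work. Lemma 2.2 is a version of the lens lemma of Guillermou and Viterbo [11, Lemma 3.3]. Acyclic values are handled as by Eilenberg and Montgomery [9]. Homological local connectedness was used in fixed point theory by Begle [2], and our treatment of parameters follows Dold's fibrewise index [8]. What we add is the local degree for (1.1) in this generality, with its invariance under deformation of $K$. We do not treat infinite dimensional spaces, and we do not claim that $N_K$ is the smallest possible cone.

Section 2 constructs the degree and proves its properties. Section 3 gives applications to existence, stability and quasi-variational inequalities.

## 2. Degree theory for GVIs on nonconvex sets

Throughout, $K\subset\mathbb R^n$ is closed, $\Omega$ is open and bounded, and $B(x,\rho)$ is a closed ball. We write $H^*$, $\tilde H^*$ and $H_c^*$ for ordinary, reduced and compactly supported Čech cohomology, with integer coefficients unless stated otherwise. A nonempty compact set is *acyclic* if its reduced cohomology vanishes. The Euler characteristic $\chi$ is computed over $\mathbb Q$.

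Call $(x,v)$ *regular* for $K$ if it has a neighborhood with the following property. Whenever $y\in K$, $\psi$ is $C^1$ near $y$, and $(y,\nabla\psi(y))$ lies in that neighborhood, the natural map
$$\mathbb Z\longrightarrow\varinjlim_{U\ni y}H^*\big(K\cap U\cap\{\psi<\psi(y)\}\big)\tag{2.1}$$
is an isomorphism. Define
$$N_K(x)=\{-v:(x,v)\text{ is not regular}\}.$$
The nonregular pairs form the microsupport $SS(\mathbb Z_K)$ [12, Definition 5.1.2]. Thus $N_K$ is a locally determined, cone-valued map with closed graph, and it is empty off $K$.

Besides continuity of Čech cohomology and the Künneth formula [4], we use three known facts.

- **(F1)** For a map $p$ of locally compact Hausdorff spaces, the stalks of $R^jp_!\mathbb Z$ are the groups $H_c^j$ of the fibres [12, Chapter II]. If these all vanish, so does $H_c^*$ of the domain. If $p$ is proper with acyclic fibres, then $p^*$ is an isomorphism on $H_c^*$.
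- **(F2)** If no $v\ne0$ satisfies both $(x,v)\in SS(\mathcal F)$ and $(x,-v)\in SS(\mathcal G)$, then $SS(\mathcal F\otimes^L\mathcal G)\subset SS(\mathcal F)+SS(\mathcal G)$ fibrewise. For an open half-space $H=\{\langle v,\cdot\rangle>c\}$, the covectors in $SS(\mathbb Z_H)$ are nonpositive multiples of $v$ [12, §§5.3–5.4].
- **(F3)** Let $\varphi$ be $C^1$ and proper on the support of $\mathcal F$. If $(x,\nabla\varphi(x))\notin SS(\mathcal F)$ for $a\le\varphi(x)<b$, then restriction from $\{\varphi<b\}$ to $\{\varphi\le a\}$ is an isomorphism on the cohomology of $\mathcal F$ [12, Corollary 5.4.19].

**Lemma 2.1.** *Let $x\in K$.*

(a) *$N_K(x)$ contains the limiting normal cone.*

(b) *Suppose that $c,C,\delta>0$ and a continuous map $h:(K\cap B(x,\delta))\times[0,\delta]\to K$ satisfy*
$$|h(y,t)-y|\le Ct,\qquad \langle v,h(y,t)-y\rangle\le-ct.$$
*Then $-v\notin N_K(x)$.*

(c) *Suppose that $K$ is an $\mathcal L$-retract near $x$: some continuous $r$ from a neighborhood of $x$ into $K$ satisfies $|r(u)-u|\le L\operatorname{dist}(u,K)$. Then $N_K(x)$ lies in Clarke's normal cone.*

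*In particular, $N_K$ is the usual normal cone when $K$ is convex.*

**Proof.** (a) If $\xi$ is a proximal normal at $y$, then $y$ minimizes $\psi=-\langle\xi,\cdot\rangle+c|\cdot-y|^2$ on $K$ for some $c$. So (2.1) fails. Now pass to limits.

(b) Let $y\in K$ be near $x$, and let $|\nabla\psi(y)-v|<c/(2C)$. For $z\in K$ near $y$ and small $t$, we have $\psi(h(z,t))\le\psi(z)-ct/2$. Hence the sets in (2.1) are nonempty, which gives injectivity.

Given $U$, choose a small $t_0>0$ and then a small neighborhood $U'$ of $y$. The inclusion of $K\cap U'\cap\{\psi<\psi(y)\}$ into $K\cap U\cap\{\psi<\psi(y)\}$ is homotopic to $h(\cdot,t_0)$, which extends over $K\cap U'$. Since $\varinjlim H^*(K\cap U')=\mathbb Z$, surjectivity follows.

(c) If $\xi$ is not a Clarke normal, choose a Clarke tangent $w$ with $\langle\xi,w\rangle>0$. Then $\operatorname{dist}(y+tw,K)/t\to0$ as $y\to x$ in $K$ and $t\downarrow0$. Apply (b) with $v=-\xi$ and $h(y,t)=r(y+tw)$. ∎

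For $\varepsilon>0$, define the cap
$$D_\varepsilon(y,v)=\{x:-\varepsilon^2<\langle v,x-y\rangle\le-|x-y|^2\}\subset B(y,\varepsilon).$$

**Lemma 2.2.** *Let $y\in K$. Suppose that $-w\notin N_K(x)$ whenever $|x-y|\le2\varepsilon$ and $|w-v|\le4\varepsilon$. Then $H_c^*(K\cap D_\varepsilon(y,v))=0$.*

**Proof.** Since $0\in N_K(y)$, we have $v\neq0$. Put
$$H=\{x:\langle v,x-y\rangle>-\varepsilon^2\},\qquad \mathcal G=\mathbb Z_K\otimes\mathbb Z_H,\qquad \varphi(x)=\langle v,x-y\rangle+|x-y|^2.$$
If $x\in\operatorname{supp}\mathcal G$ and $\varphi(x)<\varepsilon^2$, then $|x-y|<2\varepsilon$, and (F2) applies near $x$. If $(x,\nabla\varphi(x))$ belonged to $SS(\mathcal G)$, then for some $s\ge0$ the vector $w=(\nabla\varphi(x)+sv)/(1+s)$ would satisfy $-w\in N_K(x)$. This is impossible, since $|w-v|<4\varepsilon$.

Apply (F3) with $b=\varepsilon^2$, first for $a<\min\varphi$ and then for $a=0$. We obtain $H^*(\{\varphi\le0\};\mathcal G)=0$. As $\{\varphi\le0\}$ is compact, this is the assertion. ∎

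Let $(K_\lambda)$ be closed sets indexed by a metric space $\Lambda$. The family is *cohomologically locally connected* (clc) at $(\lambda_0,x)$, where $x\in K_{\lambda_0}$, if the following holds. For every $\rho>0$ there is $\eta\in(0,\rho)$ such that, for all $\lambda$ near $\lambda_0$, the set $K_\lambda\cap B(x,\eta)$ is nonempty and the restriction
$$\tilde H^*(K_\lambda\cap B(x,\rho))\longrightarrow\tilde H^*(K_\lambda\cap B(x,\eta))$$
is zero. For convex sets this is just lower semicontinuity.

When $\Lambda$ is a point, this is the classical clc property of a set, which follows from local contractibility. The converse fails, as a shrinking wedge of copies of an acyclic, non-simply connected finite polyhedron shows.

Let $\overline N(\lambda,x)$ consist of all limits of vectors $\xi_k\in N_{K_{\lambda_k}}(x_k)$ with $(\lambda_k,x_k)\to(\lambda,x)$. For a constant family it equals $N_K(x)$. We call $(F,(K_\lambda),\Omega)$ an *admissible family* if:

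- **(A1)** $\Lambda$ and $\mathcal K=\{(\lambda,x):x\in K_\lambda\cap\overline\Omega\}$ are compact, and $F:\mathcal K\to2^{\mathbb R^n}$ is u.s.c. with compact acyclic values.
- **(A2)** The family is clc at every $(\lambda,x)\in\mathcal K$ with $x\in\Omega$.
- **(A3)** The compact set $\mathcal S=\{(\lambda,x)\in\mathcal K:0\in F(\lambda,x)+\overline N(\lambda,x)\}$ lies in $\Lambda\times\Omega$.

When $\Lambda$ is a point we speak of an *admissible triple* $(F,K,\Omega)$. In that case (A3) says that (1.1) has no solution on $\partial\Omega$.

Fix an admissible family. For $\Sigma\subset\Lambda\times\Omega$, put
$$T_\rho(\Sigma)=\{(\lambda,u,y):(\lambda,u)\in\Sigma,\ y\in K_\lambda\cap B(u,\rho)\},$$
and let $p_\rho$ be the projection to $\Sigma$. The next lemma takes the place of a retraction.

**Lemma 2.3.** *Let $Q\subset\Lambda\times\Omega$ be compact. For every small $\rho>0$ there is $\rho^*\in(0,\rho)$ with the following property. If $0<\sigma\le\rho^*$, $\Sigma\subset Q$ is locally closed, and $\operatorname{dist}(u,K_\lambda)\le\sigma$ on $\Sigma$, then:*

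(a) *$p_\rho^*$ is injective on $H_c^*(\Sigma)$;*

(b) *every class in $H_c^*(T_\rho(\Sigma))$ restricts on $T_\sigma(\Sigma)$ to a class in the image of $p_\sigma^*$.*

**Proof.** For every $\rho$ there is $\rho'\in(0,\rho)$ such that
$$\tilde H^*(K_\lambda\cap B(u,\rho))\to\tilde H^*(K_\lambda\cap B(u,\rho'))$$
is zero whenever $(\lambda,u)\in Q$ and $\operatorname{dist}(u,K_\lambda)\le\rho'$. Otherwise, counterexamples with $\rho'\to0$ would accumulate at a point of $\mathcal K\cap Q$, contradicting (A2) there with radius $\rho/2$. Iterate this choice $n+1$ times and call the last radius $\rho^*$.

For $\sigma\le r\le\rho$, the map $p_r$ is proper and onto. Let $\mathcal C_r$ be the cone of $\mathbb Z_\Sigma\to Rp_{r*}\mathbb Z$. By (F1), its cohomology sheaves have stalks $\tilde H^j(K_\lambda\cap B(u,r))$, so they vanish outside $0\le j\le n$.

Each of the $n+1$ restriction morphisms is zero on these sheaves. It is therefore zero on the graded pieces of the hypercohomology filtration, which has length at most $n+1$. Consequently $H_c^*(\Sigma;\mathcal C_\rho)\to H_c^*(\Sigma;\mathcal C_\sigma)$ is zero. Both assertions follow by comparing, for $r=\rho$ and $r=\sigma$, the exact sequences
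$$H_c^{j-1}(\Sigma;\mathcal C_r)\to H_c^j(\Sigma)\to H_c^j(T_r(\Sigma))\to H_c^j(\Sigma;\mathcal C_r).\qquad∎$$

We now construct the class that carries the degree. Choose an open set $W$ with $\mathcal S\subset W$ and $\overline W\subset\Lambda\times\Omega$. Choose a compact set $E\subset(\Lambda\times\Omega)\setminus\mathcal S$ containing $\partial W$, and put $Q=\overline W\cup E$. For all small $\varepsilon>0$ we have $2\varepsilon<\operatorname{dist}(u,\partial\Omega)$ on $Q$, and
$$H_c^*(K_\lambda\cap D_\varepsilon(y,v))=0\quad\text{for }(\lambda,u,y)\in T_\varepsilon(E),\ v\in F(\lambda,y).\tag{2.2}$$
Indeed, if (2.2) failed along a sequence $\varepsilon\to0$, then Lemma 2.2 and compactness of the graph of $F$ would produce a point of $E\cap\mathcal S$.

Fix such an $\varepsilon$, a bound $L>0$ for $F$, and $0<\rho<\min\{\varepsilon,\varepsilon^2/L\}$. Let $(P,P_0)$ be a compact pair in $Q$ for which $P_1=\overline{P_0\setminus E}$ misses $\mathcal K$. Define the compact sets $T=T_\rho(P)$ and
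$$\begin{aligned}
\Gamma&=\{(\lambda,u,y,v):(\lambda,u,y)\in T,\ v\in F(\lambda,y)\},\\
M&=\{(\lambda,u,y,v,x)\in\Gamma\times\overline\Omega:\ x\in K_\lambda,\ \langle v,x-y\rangle+|x-y|^2\le0\}.
\end{aligned}$$
Subscripts $0$ and $1$ denote the parts lying over $P_0$ and $P_1$. Put
$$A=M_1\cup\{m\in M_0:\langle v,x-y\rangle\le-\varepsilon^2\},\qquad\theta(m)=u-x.$$

The map $\theta$ has no zero on $A$. For if $u=x$, then $(\lambda,u)\notin P_1$ and $|\langle v,x-y\rangle|\le L\rho<\varepsilon^2$.

Every nonempty fibre of $M_0\setminus A\to\Gamma_0$ is one of the sets in (2.2). Hence $H^*(M_0,A)=0$ by (F1). The projection $\Gamma\to T$ has acyclic fibres. With $s:\Gamma\to M$ denoting the section $x=y$, we obtain
$$H^n(\mathbb R^n,\mathbb R^n\setminus0)\xrightarrow{\theta^*}H^n(M,A)\xleftarrow{\cong}H^n(M,M_0)\xrightarrow{s^*}H^n(\Gamma,\Gamma_0)\xleftarrow{\cong}H^n(T,T_0).\tag{2.3}$$
Let $c_\rho(P,P_0)$ be the image of the orientation class $\tau$.

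Diagram (2.3) is natural for inclusions of triples $(M,M_0,A)$. Thus $c_\rho$ commutes with restriction to a smaller pair or a smaller $\rho$. As long as it remains defined, it is also unchanged when $\varepsilon$ decreases, $E$ grows or $\Omega$ shrinks.

For $0<\delta<\varepsilon$, put
$$W_\delta=\{(\lambda,u)\in W:\operatorname{dist}(u,K_\lambda)<\delta\}.$$
By (A2), the inequality here defines a relatively open subset of $Q$. Hence $W_\delta$ is open and $(\overline{W_\delta},\partial W_\delta)$ is an allowed pair. By (A1), the distance is at most $\delta$ on $\overline{W_\delta}$.

**Lemma 2.4.** *Let $0<\sigma\le\rho^*$ and $0<\delta\le\sigma^*$. There is a unique $e\in H_c^n(W_\delta)$ such that*
$$p_\sigma^*e=c_\sigma(\overline{W_\delta},\partial W_\delta).\tag{2.4}$$
*Its image in $H_c^n(\Lambda\times\mathbb R^n)\cong H^0(\Lambda)$ is independent of all choices.*

**Proof.** The class $c_\sigma$ is the restriction of $c_\rho$. Existence follows from Lemma 2.3(b), and uniqueness from Lemma 2.3(a) with $\sigma$ in place of $\rho$.

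Let $\delta'\le\delta$, and let $W'$ be open with $\mathcal S\subset W'\subset W$ and $\overline W\setminus W'\subset E$. Apply naturality to the allowed pairs
$$(\overline{W_\delta},\partial W_\delta)\subset(\overline{W_\delta},\overline{W_\delta}\setminus W'_{\delta'})\supset(\overline{W'_{\delta'}},\partial W'_{\delta'}).$$
It shows that the class $c_\sigma$ over $W_\delta$ is the extension by zero of the one over $W'_{\delta'}$. By uniqueness, the same holds for $e$.

Taking $W'=W$, we may thus make $\delta$ arbitrarily small. We may then decrease $\sigma$, since (2.4) restricts. With $\sigma$ small, we may decrease $\varepsilon$ and enlarge $E$ without changing $c_\sigma$. Finally we may shrink $W$. Any two choices lead in this way to a common one. ∎

**Definition 2.1.** For an admissible triple $(F,K,\Omega)$, the integer given by Lemma 2.4 is the *degree* $d(F+N_K,\Omega,0)$.

**Theorem 2.1.** *The degree of admissible triples has the following properties.*

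(a) *(Existence) If $d(F+N_K,\Omega,0)\ne0$, then (1.1) has a solution in $\Omega$.*

(b) *(Additivity and excision) If $\Omega_1,\Omega_2\subset\Omega$ are disjoint open sets whose union contains all solutions in $\Omega$, then*
$$d(F+N_K,\Omega,0)=d(F+N_K,\Omega_1,0)+d(F+N_K,\Omega_2,0).$$

(c) *(Invariance) For every admissible family, $d(F(\lambda,\cdot)+N_{K_\lambda},\Omega,0)$ is locally constant in $\lambda$.*

**Proof.** (a) If there is no solution, take $W=\emptyset$.

(b) Take $W=W^1\cup W^2$ with $\overline{W^i}\subset\Omega_i$. The whole construction splits as a disjoint union.

(c) The slices at $\lambda$ of $W$ and $E$, with the same radii, are valid choices for the triple at $\lambda$. By naturality and uniqueness in (2.4), the class $e$ restricts to the class of that triple. Its degree is therefore the value at $\lambda$ of the element of $H^0(\Lambda)$ in Lemma 2.4. Such an element is a locally constant function. ∎

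**Theorem 2.2.** (a) *(Consistency) If $K$ is convex, $F$ is u.s.c. with nonempty compact convex values, and there is no solution on $\partial\Omega$, then the degree equals that of [14].*

(b) *(Poincaré–Hopf formula) Let $g\in C^2(\mathbb R^n)$ satisfy $g<b$ on $K\cap\Omega$ and $g=b$ on $K\cap\partial\Omega$. If $(\nabla g,K,\Omega)$ is admissible, then $H^*(K\cap\Omega;\mathbb Q)$ is finite dimensional and*
$$d(\nabla g+N_K,\Omega,0)=\chi(K\cap\Omega).$$

(c) *If $(F,K,\Omega)$ is admissible and $K\subset\Omega$, then $d(F+N_K,\Omega,0)=\chi(K)$.*

**Proof.** We take $E=\partial W$ and $(P,P_0)=(\overline{W_\delta},\partial W_\delta)$, and form (2.3) with radius $\sigma$.

(a) The degree in [14] is the Brouwer degree of the natural map of $f_j$ for large $j$, where $f_j:\mathbb R^n\to\mathbb R^n$ is a continuous $1/j$-approximate selection of $F$. The maps $f_j$ with $j$ large, together with $F$, form an admissible family over a convergent sequence. By Theorem 2.1(c), it suffices to treat a continuous map $f$.

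Neither degree changes when $f$ is multiplied by a positive constant. After choosing $W$, we may thus assume $|f|<\frac12\operatorname{dist}(\overline W,\partial\Omega)$ on $\overline\Omega$. For $u\in P$, put $y=\Pi_Ku$ and $z=\Pi_K(y-f(y))$. The projection inequality gives
$$\langle f(y),z-y\rangle+|z-y|^2\le0.$$
Therefore $s_t(u)=(u,y,f(y),y+t(z-y))$ is a homotopy of maps $(P,P_0)\to(M,M_0)$.

The residual $|z-y|$ is bounded away from zero near $K\cap\partial W$. So $s_1(P_0)\subset A$ when $\varepsilon$ is small. Since $u\mapsto(u,\Pi_Ku)$ is a section of $p_\sigma$, (2.3) and (2.4) give $e=(\theta s_1)^*\tau$. Our degree is thus the Brouwer degree on $W_\delta$ of the map at $t=0$ in the homotopy
$$u-\Pi_K\big((1-t)(\Pi_Ku-f(\Pi_Ku))+t(u-f(u))\big).$$
Every zero of this homotopy lies in $K$ and hence solves (1.1). At $t=1$ we have the natural map, and excision finishes the proof.

(b) *Step 1: reduction to a product.* Put $X_t=K\cap\overline\Omega\cap\{g\le t\}$. After scaling $g$ and $b$, we may assume
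$$g(x)\le g(y)+\langle\nabla g(y),x-y\rangle+\tfrac12|x-y|^2\qquad(x,y\in\overline\Omega).$$
Hence, on $M$,
$$g(x)\le g(y)+\tfrac12\langle\nabla g(y),x-y\rangle\le g(y).\tag{2.5}$$
Choose $a<b$ with $g<a$ on $\mathcal S$. By (F3), applied to the constant sheaf on $K\cap\overline\Omega$,
$$H^*(X_t,X_{t'})=0\qquad(a\le t'\le t<b).\tag{2.6}$$

Put $Y=X_a$ and choose $W\supset Y$. Choose $a'\in(a,b)$ and $\varepsilon$ so small that $Z=X_{a'}$ contains all points of $K$ within $\varepsilon$ of $\overline W$, and $g\ge a+\varepsilon^2/2$ at all points of $K$ within $\varepsilon$ of $\partial W$. Take $\rho$ so small that $|g(x)-g(y)|<\varepsilon^2/2$ for $x,y\in\overline\Omega$ with $|x-y|\le\rho$.

Identify $\Gamma$ with $T$. By (2.5), $M\subset T\times Z$. The set
$$A'=(T_1\times Z)\cup\{(u,y,x)\in T_0\times Z:g(x)\le g(y)-\varepsilon^2/2\}$$
contains both $A$ and $A''=(T_1\times Z)\cup(T_0\times Y)$, and $\theta$ has no zero on it. By (2.6) and (F1),
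$$H^*(T_0\times Z,A')=H^*(T_0\times Z,A'')=0.$$

In the same way, the class $\theta^*\tau$ of the pair $(P\times Z,(P_1\times Z)\cup(P_0\times Y))$ lifts uniquely to a class $\kappa\in H^n((P,P_0)\times Z)$. Its pullback to $(T,T_0)\times Z$ is the unique lift of $\theta^*\tau$ relative to $A''$, hence also relative to $A'$. It therefore restricts on $(M,M_0)$ to the lift in (2.3). Consequently
$$c_\sigma=\kappa|_{(T,T_0)},\qquad \kappa|_{(P,P_0)\times Y}=\theta^*\tau,\tag{2.7}$$
where $T$ is regarded as a subset of $P\times Z$.

*Step 2: a trace computation.* Tensor the cohomology groups with $\mathbb Q$. By the Künneth formula, $\kappa$ is a finite sum $\sum_i\alpha_i\times\beta_i$, with $\alpha_i\in H^{n-q_i}(P,P_0)$ and linearly independent $\beta_i\in H^{q_i}(Z)$.

For $\beta\in H^q(Z)$, Lemma 2.3(b) with $\Sigma=P$ gives $\beta^\sharp\in H^q(P)$ such that $\beta^\sharp\times1$ and $1\times\beta$ agree on $T$. By (2.4) and (2.7),
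$$e=\sum_i\alpha_i\smile\beta_i^\sharp.\tag{2.8}$$

The zero set of $\theta$ in $P\times Y$ is the diagonal of $Y$, which lies in $T$. By continuity, $\beta^\sharp\times1$ and $1\times\beta$ agree on a closed neighborhood of this diagonal. The class $\theta^*\tau$ is supported in any such neighborhood, so on $(P,P_0)\times Y$,
$$\theta^*\tau\smile(\beta^\sharp\times1)=\theta^*\tau\smile(1\times\beta).$$

Let $\int$ denote the map $H_c^n(W_\delta)\to H_c^n(\mathbb R^n)=\mathbb Q$, extended by zero in other degrees. Apply it to the first factor. For every $x\in Y$, the map $u\mapsto u-x$ has degree one on $W_\delta$. Since $H^*(Z)\cong H^*(Y)$, we obtain
$$\sum_i(-1)^{qq_i}\Big(\int\alpha_i\smile\beta^\sharp\Big)\beta_i=\beta.$$
Thus the $\beta_i$ form a basis, and $\int\alpha_i\smile\beta_i^\sharp=(-1)^{q_i}$. By (2.8), the degree is $\chi(Z)$.

Finally, the compact sets $X_t$, $a\le t<b$, exhaust $K\cap\Omega$, and their rational cohomology groups form a constant inverse system by (2.6). Hence $H^*(K\cap\Omega;\mathbb Q)\cong H^*(Z;\mathbb Q)$.

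(c) The family $tF$, $0\le t\le1$, is admissible. Apply (b) with $g=0$ and $b=1$. ∎

The first example shows why the classical cones do not suffice. That Clarke's cone can be too small for existence is known; compare [5].

**Example 2.1.** Write $x=(x',x_3)\in\mathbb R^2\times\mathbb R$, and let
$$K=\{x:x_3=|x'|^\alpha,\ |x'|\le1\},\qquad f(x)=(x_2,-x_1,-1).$$
Rotation about the vertical axis preserves $K$. Its velocity is a Clarke tangent whose inner product with $f(x)$ is $-|x'|^2$. So no $x\ne0$ is a solution, either for $N_K$ or for Clarke's cone. Since $\chi(K)=1$, the origin solves (1.1); that is, $e_3\in N_K(0)$.

For $\alpha=1/2$, Clarke's normal cone at $0$ lies in $\{\xi_3\le0\}$. The problem therefore has no solution with Clarke's cone or with the limiting cone.

For $\alpha=1$, Clarke's cone at $0$ is $\mathbb R^3$. On the other hand $N_K(0)\subset\{|\xi_3|\ge|\xi'|\}$, by Lemma 2.1(b) with $h(y,t)=(y'+t\xi',|y'+t\xi'|)$. Thus the inclusion in Lemma 2.1(c) can be strict.

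The next example adapts Knill's cone without the fixed point property [16]. It shows that the clc assumption cannot simply be omitted.

**Example 2.2.** *There are a compact star-shaped set $K\subset\mathbb R^3$ and a continuous $f$ for which (1.1) has no solution.*

On the unit sphere use latitude $\phi$ and longitude $\vartheta$. Let
$$V=(\pi/3-\phi)\,\partial_\phi+b(\phi)\,\partial_\vartheta,$$
where $b$ is smooth, vanishes for $\phi\le\pi/6$, and satisfies $b(\pi/3)=1$. Let $X$ be the closure of the forward orbit of a point $p$ of latitude $-\pi/6$. This orbit follows a meridian and then spirals toward the parallel $\phi=\pi/3$. On $X$ we have $V\neq0$ and $\langle V,e_3\rangle\ge0$. Put
$$K=\{sq:0\le s\le1,\ q\in X\},\qquad f(sq)=(1-2s)_+e_3-sq+s(1-2s)V(q).$$

At $sq\ne0$, the following local motions of $K$ satisfy Lemma 2.1(b) with $v=f(sq)$:

- the forward flow of $V$, if $s>1/2$;
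- the backward flow of $V$, if $s<1/2$ and $q\ne p$;
- radial expansion, in the remaining cases.

It remains to show that $(0,e_3)$ is regular. Each pair $(q/2,e_3)$ is regular: use radial contraction if $q_3>0$, expansion if $q_3<0$, and the backward flow if $q_3=0$. By compactness and dilation, all pairs $(sq,v)$ with $0<s<1$ and $v$ in a fixed neighborhood of $e_3$ are regular.

We must still check (2.1) at $y=0$. Let $K'$ be the convex planar sector of $K$ over the meridian arc $|\phi|\le\pi/6$. If $\nabla\psi(0)$ is close to $e_3$, then $K$ and $K'$ have the same intersection with $\{\psi<\psi(0)\}$ near $0$. Since $-e_3\notin N_{K'}(0)$, condition (2.1) holds.

As $\chi(K)=1$, no degree on all closed sets can satisfy both Theorem 2.1(a) and Theorem 2.2(c).

## 3. Applications

We begin with existence. Part (b) below contains [14, Theorem 3.1], whose hypothesis gives the required inequality on every large sphere.

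**Theorem 3.1.** *Let $K$ be closed and clc, and let $F:K\to2^{\mathbb R^n}$ be u.s.c. with compact acyclic values. Then (1.1) has a solution in either of the following cases.*

(a) *$K$ is compact and $\chi(K)\ne0$.*

(b) *$K$ is star-shaped about $\hat x\in K$, and for some $R>0$,*
$$\langle v,x-\hat x\rangle\ge0\quad\text{whenever }x\in K,\ |x-\hat x|=R,\ v\in F(x).$$

**Proof.** Part (a) follows from Theorems 2.1(a) and 2.2(c).

For (b), let $\Omega$ be the open ball of radius $R$ about $\hat x$, and suppose that no solution lies on $\partial\Omega$. Put $F_t(x)=tF(x)+(1-t)(x-\hat x)$. If $t<1$, $x\in K\cap\partial\Omega$ and $w\in F_t(x)$, then $\langle w,\hat x-x\rangle<0$. Contraction toward $\hat x$ and Lemma 2.1(b) give $-w\notin N_K(x)$. The family is therefore admissible. By Theorem 2.2(b) with $g=\frac12|\cdot-\hat x|^2$, its degree is $\chi(K\cap\Omega)=1$. ∎

One consequence can be stated without any normal cone. The *weak slope* [7] of a continuous function $\varphi:K\to\mathbb R$ at $x$ is the supremum of the numbers $c\ge0$ for which some continuous $h:(K\cap B(x,\delta))\times[0,\delta]\to K$, with $\delta>0$, satisfies
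$$|h(y,t)-y|\le t,\qquad\varphi(h(y,t))\le\varphi(y)-ct.$$

**Corollary 3.1.** *Under the assumptions of Theorem 3.1(a), let $\varphi:K\to\mathbb R$ be continuous. There are $x\in K$ and $v\in F(x)$ such that $\varphi+\langle v,\cdot\rangle$ has weak slope zero at $x$.*

**Proof.** For $m>\max\varphi$, the set $K'=\{(y,r):y\in K,\ \varphi(y)\le r\le m\}$ is homeomorphic to $K\times[0,1]$. Theorem 3.1(a), applied to $F\times\{1\}$, gives $(x,r_0)\in K'$ and $v\in F(x)$ with $-(v,1)\in N_{K'}(x,r_0)$. Downward motion and Lemma 2.1(b) force $r_0=\varphi(x)$.

If the weak slope were positive, with data $h$ and $c>0$, then the map
$$((y,r),t)\mapsto\big(h(y,t),\ r-\langle v,h(y,t)-y\rangle-ct\big)$$
would contradict Lemma 2.1(b). ∎

We turn to stability. Let $\Lambda$ be a metric space, let the sets $K_\lambda$ be closed, and let $S(\lambda)$ be the solution set of
$$0\in F(\lambda,x)+N_{K_\lambda}(x).$$

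**Theorem 3.2.** *Let $X_0$ be an open neighborhood of $x_0\in S(\lambda_0)$. Assume the following.*

(i) *On $\Lambda\times X_0$, either $F$ is u.s.c. with compact acyclic values, or $F$ is lower semicontinuous with nonempty closed convex values and $F(\lambda_0,\cdot)$ is u.s.c. with compact values.*

(ii) *Each $K_\lambda$ is clc at its points in $X_0$, the family is clc at $(\lambda_0,x)$ for every $x\in K_{\lambda_0}\cap X_0$, and $X_0\cap\limsup_{\lambda\to\lambda_0}K_\lambda\subset K_{\lambda_0}$.*

(iii) *The point $x_0$ is the only solution in $X_0$ of $0\in F(\lambda_0,x)+\overline N(\lambda_0,x)$, and $d(F(\lambda_0,\cdot)+N_{K_{\lambda_0}},\Omega,0)\neq0$ for small open balls $\Omega$ about $x_0$.*

*Then $\lambda\mapsto S(\lambda)\cap X_0$ is nonempty near $\lambda_0$ and lower semicontinuous at $\lambda_0$.*

**Proof.** Assume the first alternative in (i). Since $S(\lambda_0)\cap X_0=\{x_0\}$, failure of the conclusion gives a small ball $\Omega$ about $x_0$, with $\overline\Omega\subset X_0$, and a sequence $\lambda_j\to\lambda_0$ with $S(\lambda_j)\cap\Omega=\emptyset$.

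Over this sequence together with its limit, (A1) and (A2) hold. The set $\mathcal S$ is compact, and its slice at $\lambda_0$ is $\{x_0\}$. So (A3) holds after finitely many terms are discarded. By Theorem 2.1(c), the degree at $\lambda_j$ is nonzero for large $j$. This contradicts Theorem 2.1(a).

For the second alternative we argue as in [14]. Michael's selection theorem [1] gives a continuous selection $f$ of $F$. The homotopy $tf(\lambda_0,\cdot)+(1-t)F(\lambda_0,\cdot)$ stays inside $F(\lambda_0,\cdot)$, so $f$ inherits (iii). Apply the first case to $f$. ∎

Suppose that the sets $K_\lambda$ are convex and have the pseudo-Lipschitz property assumed in [14]. Then (ii) holds near $x_0$. Passing to the limit in the inequalities that define normal vectors gives $\overline N(\lambda_0,x)=N_{K_{\lambda_0}}(x)$ there. Hence Theorem 3.2 contains [14, Theorem 3.2].

Without convexity, $\overline N$ cannot be replaced by $N_{K_{\lambda_0}}$ in (iii), even for smooth sets.

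**Example 3.1.** Let $K_0=\{x_3\ge0\}\subset\mathbb R^3$ and $f(x)=(x_2,-x_1,1)$. The origin is the only solution throughout the linear homotopy from $f$ to $(x_1,x_2,1)$. The natural map of the latter is the identity near $0$, so the degree is one. Put
$$K_{1/j}=\{x_3\ge u_j(x_1,x_2)\},\qquad u_j=j^{-2}\arctan\big(jx_2e^{jx_1}\big).$$
These sets are images of $K_0$ under homeomorphisms converging uniformly to the identity, so (ii) holds.

A solution on $K_{1/j}$ would satisfy $\nabla u_j=(-x_2,x_1)$. Since $\partial_1u_j$ has the sign of $x_2$, the first equation forces $x_2=0$. The second then reads $e^{jx_1}=jx_1$, which is impossible. None of the perturbed problems has a solution.

Finally, the construction with parameters allows the constraint set to depend on the unknown. Its values may even be disconnected.

**Theorem 3.3.** *Let $C\subset\mathbb R^n$ be nonempty, compact and convex. Let $(K_z)_{z\in C}$ be a family of subsets of $C$ with closed graph, clc at every point of that graph, and with $\chi(K_z)\ne0$ for some $z$. If $F:C\to2^{\mathbb R^n}$ is u.s.c. with compact acyclic values, then there is $x\in C$ such that*
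$$x\in K_x,\qquad0\in F(x)+\overline N(x,x).$$

**Proof.** Take an open ball $\Omega\supset C$, put $\Lambda=\overline\Omega$, and extend the family by $K_z=K_{\Pi_Cz}$. It is admissible, and by Theorems 2.1(c) and 2.2(c) its degree is a nonzero constant. It suffices to show that $\mathcal S$ meets the diagonal.

Otherwise, choose $W$ disjoint from the diagonal. The image of $e$ in $H^n(\Lambda\times\overline\Omega,\Lambda\times\partial\Omega)$ then pulls back to zero under $x\mapsto(x,x)$. As a map of pairs on $(\overline\Omega,\partial\Omega)$, this map is homotopic to a slice inclusion $x\mapsto(z,x)$. The pullback under a slice inclusion is the degree times the orientation class, a contradiction. ∎
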